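# Calibrated bandwidths for kernel estimators of Sobol' indices: superefficiency and breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Veiga, Gamboa, Klein, Lagnoux and Prieur estimate $\mathbb E[\mathbb E[Y|X]^2]$ by a kernel U-statistic. They choose its bandwidth by making the statistic as accurate as possible on a pilot model fitted to the same sample. We determine the effect of this rule for a deterministic Hölder model with $p$ independent uniform inputs, all observed, $d<p$ of which form $X$. We assume a regression function of smoothness above $d/2$, a Lipschitz kernel of high enough order, a Gaussian pilot with bandwidth $b\asymp n^{-\theta}$, $0<\theta<1/p$, and a search over undersmoothing bandwidths.

The criterion then has a diverging number of exact zeros. The largest one, rescaled, converges to the last zero of a Gaussian process, and at this bandwidth the Gaussian term of the central limit theorem cancels. The error is $o_{\mathbb P}(n^{-1/2})$ if $\theta<1/(2p)$. It is dominated by an explicit negative bias of order $1/(nb^p)$ if $\theta>1/(2p)$. With the usual rule of thumb for $b$, the estimator is thus superefficient for $p\le3$ and not $\sqrt n$-consistent for $p\ge5$. For $\theta<1/(2p+1)$, slightly more smoothness and a model not identically zero on the boundary, we obtain a mixed normal limit at rate $\sqrt{n/b}$ and confidence intervals.

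**Contents.** 1 Introduction · 2 Setting · 3 The selected bandwidth · 4 Central limit theorem · 5 Efficiency · 6 Extension to other pilots · A Proof of the results

## 1 Introduction

Sensitivity analysis asks which inputs of a numerical model are responsible for the variability of its output $Y$. When the $p$ inputs are independent, the usual measure of the influence of a group $X$ of $d$ inputs is the Sobol' index [17]

$$S^X=\frac{T-\mathbb E[Y]^2}{\operatorname{Var}(Y)},\qquad T=\mathbb E\big[\mathbb E[Y|X]^2\big].$$

The difficult term is $T$, especially when only an i.i.d. sample of $n$ runs is available. Two lines of work are relevant here.

The first one aims at the rate $\sqrt n$ and at the smallest asymptotic variance. An efficient estimator for $d=1$ is given in [2]. In [3], a U-statistic $T_{n,h}$ built on a high-order kernel and a mirror transformation is shown to be asymptotically normal for every $d$. This requires smoothness $\alpha>d/2$ and deterministic bandwidths with $nh^d\to\infty$ and $nh^{2\alpha}\to0$. Efficient estimation at any order is treated in [4, 15, 8].

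The second one uses an approximation of the model as a control variate. For Sobol' indices, see [14, 6] and the recent work [7], which reduces the variance of rank and nearest neighbour estimators. For ordinary integrals, control variates of increasing accuracy improve the rate itself [16], and so does kernel reweighting [5].

The method of [3] needs a bandwidth, and Section 5 of that paper proposes a heuristic adapted from Delyon and Portier [5, Section 5.2]. One fits a pilot model $\tilde g$, whose value of $T$ can be computed exactly. One then applies the estimator to $\tilde g$ *at the original design points*, and keeps the bandwidth that gives the smallest error. To our knowledge this rule has not been analysed. Does the central limit theorem of [3] survive it?

We show that it does not, because the rule places $T_{n,h}$ in the second line of work. The design points are shared, so the error made on $\tilde g$ reproduces the realised error made on the model, noise included. Minimising it amounts to finding a bandwidth at which the degenerate part of the U-statistic cancels its linear part. We work with uniform inputs, $d<p$, smoothness $\alpha>d/2$, a kernel of high enough order and a search over undersmoothing bandwidths; the precise assumptions are in Section 2.2. Our results are the following.

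1. The criterion has a diverging number of exact zeros. The largest one, $h^\star$, converges after rescaling to the last zero of a Gaussian process. It never satisfies $n(h^\star)^d\to\infty$.
2. If the pilot bandwidth is $b\asymp n^{-\theta}$, then $T_{n,h^\star}-T=o_{\mathbb P}(n^{-1/2})$ when $\theta<1/(2p)$, and $\sqrt n(T_{n,h^\star}-T)\to-\infty$ when $1/(2p)<\theta<1/p$. The threshold depends on the total number of inputs, even for a first-order index.
3. When $\theta<1/(2p+1)$, under slightly more smoothness and for a model not identically zero on the boundary, the exact rate is $\sqrt{n/b}$ and the limit is mixed normal. Other exact minimisers of the same criterion then converge more slowly than $\sqrt n$.
4. When $\theta<1/(2p)$, calibrating the index instead of $T$ gives an error $o_{\mathbb P}(n^{-1/2})$ for $S^X$ itself, provided the variance in the central limit theorem of [3] is positive.

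Thus the choice of a single scalar takes the inefficient estimator of [3] below the efficiency bound attained in [2, 4, 8]. This uses the known input law and the observation of all the inputs. We do not claim that the resulting rates are optimal.

Several ideas we use have antecedents. In survey sampling, weights calibrated on auxiliary variables or on a fitted model are known to act as a regression correction [9, 18]. Here the weights move only through $h$, and even the existence of a solution is a probabilistic question. The regime where the two terms of a kernel U-statistic have the same size is studied in [1], and bounds uniform in the bandwidth are given in [10]. Hall and Marron [13] describe the local minima of cross-validation through a Gaussian process. A limiting variance carried by the boundary appears, for another estimator, in [5, Theorem 3].

Section 2 describes the rule and our assumptions. Section 3 locates the selected bandwidth and establishes the threshold, and Section 4 gives the limit law of the error. Section 5 discusses efficiency and treats $S^X$. Section 6 considers general pilots. The proofs are gathered in Appendix A.

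## 2 Setting

### 2.1 Model and purpose

Let $V=(X,W)$ be uniform on $[0,1]^d\times[0,1]^{p-d}$, with $1\le d<p$, and let $Y=g(V)$. This is the case in which the rule is made explicit in [3]. We observe i.i.d. copies $(V_j,Y_j)$, $1\le j\le n$. For a function $\phi$ on $[0,1]^p$, write

$$\phi_1(x)=\int\phi(x,w)\,dw,\qquad T(\phi)=\int\phi_1(x)^2dx,$$

so that $T=T(g)$.

Let $A_x$ be the diagonal matrix whose $i$-th entry is $1$ if $x_i\le1/2$ and $-1$ otherwise. For a kernel $K$ and $K_h=h^{-d}K(\cdot/h)$, set

$$k_h(x,x')=\tfrac12\Big[K_h\big(A_x(x'-x)\big)+K_h\big(A_{x'}(x-x')\big)\Big],$$

$$T_{n,h}(\phi)=\frac1{n(n-1)}\sum_{j\ne j'}k_h(X_j,X_{j'})\phi(V_j)\phi(V_{j'}).$$

The estimator of [3] is $T_{n,h}=T_{n,h}(g)$. Its pilot is

$$\tilde g(v)=\frac1n\sum_{l=1}^nY_l\,\tilde K_b(V_l-v),\tag{1}$$

where $\tilde K_b$ is the density of $\mathcal N(0,b^2I_p)$. The true error and the virtual error are

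$$E_n(h)=T_{n,h}(g)-T(g),\qquad D_n(h)=T_{n,h}(\tilde g)-T(\tilde g).$$

Only $D_n$ is observable. The rule [3, (16)] selects a minimiser of $|D_n|$, and our purpose is to describe $E_n$ at that bandwidth.

### 2.2 Notation and assumptions

The class $\mathcal C^\alpha$ consists of the functions with bounded derivatives up to order $\lfloor\alpha\rfloor$, those of highest order being $(\alpha-\lfloor\alpha\rfloor)$-Hölder.

- **(A1)** The function $g$ is Hölder with exponent $\gamma\in(1/2,1]$, $g_1\in\mathcal C^\alpha([0,1]^d)$ for some $\alpha>d/2$, and $\tau^2:=\operatorname{Var}(Yg_1(X))>0$.
- **(A2)** The kernel $K$ is Lipschitz on $\mathbb R^d$ and vanishes outside $[0,1]^d$. It satisfies $\int K=1$ and $\int u^\beta K(u)du=0$ for $0<|\beta|<m$, where $m>\alpha$ is an integer.
- **(A3)** The pilot bandwidth is $b=cn^{-\theta}$, with $c>0$ and $0<\theta<1/p$. The search is over $(0,\bar h]$, where $\bar h=n^{-\omega}$ and
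$$\max\Big(\frac1{2\alpha},\ \theta+\frac1{2m}\Big)<\omega<\frac1d .$$

The construction in [3, Appendix A.3], started from the density $6x(1-x)$, gives kernels satisfying (A2) for every $m$. A suitable $\omega$ exists once $m$ is large enough.

Assumption (A3) makes the smoothing biases of $g$ and of the pilot negligible, and $\bar h$ is an admissible bandwidth for the central limit theorem of [3]. Any zero of $D_n$ in $(0,\bar h]$ also minimises $|D_n|$ without restriction. There may be further zeros above $\bar h$, which we do not study.

The function $D_n$ is continuous and, almost surely, constant near $0$. We can therefore define **$h^\star$ as the largest minimiser of $|D_n|$ on $(0,\bar h]$**. Finally, set

$$\lambda=\frac1{nb^p},\qquad\delta_n=\frac{2T\lambda}{(2\pi)^{p/2}},\qquad r_n=n^{-1/2}+\delta_n,\qquad h_n^\circ=(nr_n)^{-2/d}.$$

Note that $T>0$ by (A1). The letter $C$ denotes constants that do not depend on $n$ or on the bandwidths.

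## 3 The selected bandwidth

The Hoeffding decomposition splits $E_n(h)$ into a linear term of size $n^{-1/2}$, nearly free of $h$, and a degenerate term of size $n^{-1}h^{-d/2}$. The virtual error contains almost the same two terms. It also contains the shift $\delta_n$, which arises because $Y_j$ contributes to $\tilde g(V_j)$. At the scale $h_n^\circ$, the degenerate term has size $r_n$ and can offset the other two.

**Theorem 3.1.** *Assume (A1)–(A3). For every $t_0>0$,*

$$\sup_{t_0h_n^\circ\le h\le\bar h}\big|D_n(h)-E_n(h)-\delta_n\big|=o_{\mathbb P}(r_n).\tag{2}$$

*Consequently, if $\hat h$ minimises $|D_n|$ over a compact set $\mathcal H_n\subset[t_0h_n^\circ,\bar h]$, for instance a grid, then*

$$|E_n(\hat h)+\delta_n|=\min_{h\in\mathcal H_n}|E_n(h)+\delta_n|+o_{\mathbb P}(r_n).$$

When $\theta<1/(2p)$ we have $\delta_n=o(n^{-1/2})$. The rule then imitates an oracle that knows $T$ and minimises the error on the sample at hand.

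To describe the minimisers, let $\mathbb G$ be the continuous centred Gaussian process on $(0,\infty)$ with covariance $\int K_sK_t$, and let $Z\sim\mathcal N(0,1)$ be independent of $\mathbb G$. Put

$$\kappa^2=\int\mathbb E[Y^2|X=x]^2dx,\qquad\delta=\lim_n\sqrt n\,\delta_n\in[0,\infty],\qquad\Xi=\frac{2\tau Z+\delta}{1+\delta},$$

with $\Xi=1$ when $\delta=\infty$.

**Theorem 3.2.** *Assume (A1)–(A3).*

*I. With probability tending to one, $D_n(h^\star)=0$. Moreover,*

$$\frac{h^\star}{h_n^\circ}\xrightarrow{\ \mathcal D\ }t^\star:=\sup\{t>0:\ \Xi+\kappa\,\mathbb G(t)=0\},$$

*and $0<t^\star<\infty$ almost surely.*

*II. Let $\max(1,2p\theta)/d<\nu<2/d$, and let $h_\nu$ be the largest minimiser of $|D_n|$ on $(0,n^{-\nu}]$. With probability tending to one, $D_n(h_\nu)=0$. Moreover, $n^\nu h_\nu$ converges in distribution to the last zero of $\mathbb G$ in $(0,1]$. In particular, the number of minimisers of $|D_n|$ tends to infinity in probability.*

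**Corollary 3.3.** *Under (A1)–(A3),*

$$T_{n,h^\star}-T=-\delta_n+o_{\mathbb P}(r_n).\tag{3}$$

*Hence, in probability,*

$$\sqrt n\,(T_{n,h^\star}-T)\longrightarrow\begin{cases}0&\text{if }\theta<1/(2p),\\-2(2\pi)^{-p/2}c^{-p}\,T&\text{if }\theta=1/(2p),\\-\infty&\text{if }\theta>1/(2p).\end{cases}$$

The proofs are in Appendix A.3.

**Remark 3.4.**

1. The algorithm of [3] prescribes a classical rule of thumb for $b$, which in dimension $p$ gives $\theta=1/(p+4)$. The three cases above are then $p\le3$, $p=4$ and $p\ge5$. With $b=12^{-1/2}n^{-1/(p+4)}$, the relative shift is $\delta_n/T=2(6/\pi)^{p/2}n^{-4/(p+4)}$. Oversmoothing the pilot restores the first case for every $p$.
2. Since $n(h_n^\circ)^d\le1$, the sequence $n(h^\star)^d$ is bounded in probability. If the search is confined to $[\underline h,\bar h]$ with $n\underline h^d\to\infty$, the cancellation cannot occur. Proposition A.1 then shows that every data-driven choice has the limit $\mathcal N(0,4\tau^2)$ found in [3].

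## 4 Central limit theorem

We now identify the error that remains after the cancellation. It comes from the boundary of the cube, where the pilot (1) loses mass.

Let $\Phi$ be the standard normal distribution function, and let $c_e=\int_0^\infty(1-\Phi(z)^e)^2dz$ for $e=1,2$. For a function $F$ on a unit cube whose first $d$ coordinates are $x$, let $I(F)$ be the weighted sum of its integrals over the faces of codimension one. The weight is $c_2$ for the faces $\{x_i=0\}$ and $\{x_i=1\}$, and $c_1$ for the others. Define

$$\tau_\partial^2=I\big(g(x,w)^2g_1(x)^2\big),\qquad\kappa_\partial^2=I\big(g(x,w)^2g(x,w')^2\big),$$

on $[0,1]^p$ and $[0,1]^{2p-d}$ respectively, and

$$\sigma_n^2(h)=\frac bn\Big(4\tau_\partial^2+\frac{\kappa_\partial^2\|K\|_2^2}{nh^d}\Big).$$

We have $\kappa_\partial>0$ as soon as $g$ is not identically zero on the boundary of $[0,1]^p$.

**Theorem 4.1.** *Assume (A1)–(A3), $\kappa_\partial>0$ and*

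$$\theta<\frac1{2p+1},\qquad\min\Big(\frac\alpha d,\ m\Big(\frac1d-\theta\Big)\Big)>\frac{1+\theta}2.\tag{4}$$

*I. With $N\sim\mathcal N(0,1)$ independent of $t^\star$,*

$$\sqrt{\frac nb}\,(T_{n,h^\star}-T)\xrightarrow{\ \mathcal D\ }\Big(4\tau_\partial^2+\frac{\kappa_\partial^2\|K\|_2^2}{(t^\star)^d}\Big)^{1/2}N,\qquad\frac{T_{n,h^\star}-T}{\sigma_n(h^\star)}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

*II. If $1/d<\nu<(2-\theta)/d$, then $(T_{n,h_\nu}-T)/\sigma_n(h_\nu)$ also converges in distribution to $\mathcal N(0,1)$.*

The proof is in Appendix A.4.

**Remark 4.2.**

1. For any $\alpha>d/2$, Condition (4) holds when $\theta$ is small enough.
2. The constants $\tau_\partial$ and $\kappa_\partial$ depend continuously on $g$ in the supremum norm. They are therefore consistently estimated by replacing $g$ with the nearest neighbour interpolant of the sample. This gives asymptotically exact confidence intervals for $T$ of length $O_{\mathbb P}(n^{-(1+\theta)/2})$.
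3. By Part II, the error at $h_\nu$ has exact order $n^{-1+(d\nu-\theta)/2}$, which exceeds $n^{-1/2}$ when $d\nu>1+\theta$. The criterion equals zero at both $h_\nu$ and $h^\star$, so an optimiser cannot tell them apart. It matters which minimiser is returned.

## 5 Efficiency

**Estimating $\mathbb E[\mathbb E[Y|X]^2]$.** When the law of $(X,Y)$ is unrestricted, regular estimators have asymptotic variance at least $\operatorname{Var}\big(g_1(X)(2Y-g_1(X))\big)$; see [2, 15]. Corollary 3.3 does not contradict this bound. Although $T_{n,h}$ involves only the pairs $(X_j,Y_j)$, the bandwidth $h^\star$ uses the $W_j$ and the known input law. At a zero of $D_n$, the estimator coincides with the control variate estimator

$$T_{n,h}(g)-T_{n,h}(\tilde g)+T(\tilde g).$$

**Estimating $S^X$.** Calibrating $T$ leaves untouched the errors of the empirical mean and variance of $Y$. To remove them, we calibrate the whole ratio. Let $P$ be the uniform law and $P_n$ the empirical law of the $V_j$, and set

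$$S(\phi)=\frac{T(\phi)-(P\phi)^2}{P\phi^2-(P\phi)^2},\qquad S_{n,h}(\phi)=\frac{T_{n,h}(\phi)-(P_n\phi)^2}{P_n\phi^2-(P_n\phi)^2}.$$

Let $h^S$ be the largest minimiser of $|S_{n,h}(\tilde g)-S(\tilde g)|$ on $(0,\bar h]$. For admissible deterministic bandwidths, the limiting variance of $S_{n,h}(g)$ in [3] is $\operatorname{Var}(\ell_S(V))/\operatorname{Var}(Y)^2$, where

$$\ell_S=2gg_1-2(1-S^X)\mathbb E[Y]\,g-S^Xg^2.$$

**Theorem 5.1.** *Assume (A1)–(A3), $\theta<1/(2p)$ and $\operatorname{Var}(\ell_S(V))>0$. Then*

$$S_{n,h^S}(g)-S^X=O_{\mathbb P}\Big(\sqrt{b/n}+\lambda+n^{-\alpha/d}+(n^{1/d}b)^{-m}\Big)=o_{\mathbb P}(n^{-1/2}).$$

## 6 Extension to other pilots

The cancellation is not specific to (1). Any sufficiently regular surrogate trained on separate runs produces it, and the shift $\delta_n$ is then absent.

**Proposition 6.1.** *Assume (A1) and (A2), and let $\bar h=n^{-\omega}$ with $1/(2\alpha)<\omega<1/d$. Let $\tilde g$ be independent of the sample, with $\|\tilde g\|_\infty$ and the $\mathcal C^\alpha$ norm of $\tilde g_1$ bounded by a constant. Suppose that $\|\tilde g-g\|_2=O_{\mathbb P}(\varepsilon_n)$ with $\varepsilon_n\log n\to0$. Then*

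$$T_{n,h^\star}-T=O_{\mathbb P}\big(\varepsilon_nn^{-1/2}+n^{-\alpha/d}\big).$$

Theorem 5.1 and Proposition 6.1 are proved in Appendix A.4.

## A Proof of the results

We take $n$ large enough that $\bar h\le b\le1/2$ and $\lambda\le1$. We write $s_n(h)=n^{-1/2}+n^{-1}h^{-d/2}$ and, for a random function $F$,

$$[F]_a=\mathbb E\sup_{a/2\le h\le a}|F(h)|.$$

### A.1 Expansion of the two errors

**The pilot.** Extend $g$ by zero to $\mathbb R^p$, and put

$$\bar g=\mathbb E\tilde g=\tilde K_b*g,\qquad\zeta(u,v)=g(u)\tilde K_b(u-v)-\bar g(v),\qquad\xi=\tilde g-\bar g=\frac1n\sum_l\zeta(V_l,\cdot).$$

The function $g$ is bounded and $1/2$-Hölder on the cube, and convolution with $\tilde K_b$ does not increase the $\mathbb L^2$ modulus of continuity. Hence

$$\|\phi(\cdot+y)-\phi\|_{\mathbb L^2(\mathbb R^p)}\le C|y|^{1/2}\quad\text{for }\phi\in\{g,\bar g\},\qquad\|\bar g-g\|_2\le C\sqrt b.\tag{5}$$

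We also have

$$\mathbb E\zeta(V,v)=0,\qquad|\zeta(u,v)|\le C\big(1+\tilde K_b(u-v)\big),\qquad\mathbb E\zeta(V,v)^2\le Cb^{-p}.\tag{6}$$

**The kernel.** Let $\mathcal K_h\phi(x)=\int k_h(x,x')\phi_1(x')dx'$. Define the symmetric bilinear forms

$$B(\phi,\psi)=\int\phi_1\psi_1,\qquad B_h(\phi,\psi)=\int\phi_1\,\mathcal K_h\psi,$$

$$B_{n,h}(\phi,\psi)=\frac1{n(n-1)}\sum_{j\ne j'}k_h(X_j,X_{j'})\phi(V_j)\psi(V_{j'}).$$

A change of variables gives $B_h(\phi,\phi)=\iint K(u)\phi_1(x)\phi_1(x+hA_xu)\,du\,dx$. The derivatives of order $m$ of $\bar g_1$ are $O(b^{-m})$, so Taylor's formula and (A2) yield

$$|B_h(g,g)-T|\le Ch^\alpha,\qquad|B_h(\bar g,\bar g)-T(\bar g)|\le C(h/b)^m.\tag{7}$$

The remaining estimates use only two properties. With $\iota=\int K$,

$$|k_h(x,x')|\le Ch^{-d}\mathbf 1_{\{|x-x'|_\infty\le h\}},\qquad\|\mathcal K_h\phi-\iota\phi_1\|_2\le C\sqrt h\quad\text{for }\phi\in\{g,\bar g\}.\tag{8}$$

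The first is immediate, and shows that $\mathcal K_h$ is bounded on $\mathbb L^2$ and on $\mathbb L^\infty$, uniformly in $h$. For the second, suppose that every coordinate of $x$ is at distance more than $h$ from $\{0,1/2,1\}$. Then

$$\mathcal K_h\phi(x)-\iota\phi_1(x)=\int\frac{K(u)+K(-u)}2\big(\phi_1(x+hA_xu)-\phi_1(x)\big)du.$$

Since $A_x$ takes finitely many values, (5) bounds the $\mathbb L^2$ norm of this expression by $C\sqrt h$. The other points $x$ form a set of measure $O(h)$, on which all the functions are bounded.

**Uniformity in $h$.** Almost everywhere, $h\,\partial_hk_h$ is the kernel built in the same way from $K^\sharp(u)=-dK(u)-u\cdot\nabla K(u)$. This function is bounded, is supported in $[0,1]^d$ and has integral $0$. So (8) holds for it with $\iota=0$.

Let $F(h)$ be a statistic linear in $k_h$, possibly centred by a term free of $h$ multiplied by $\iota$. Any bound on $\mathbb E|F(h)|$ deduced from (8) then holds for $\mathbb E|hF'(h)|$ too. Since

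$$\sup_{[a/2,a]}|F|\le|F(a)|+\int_{a/2}^a|F'|,$$

the same bound, evaluated at $a$, holds for $[F]_a$. It therefore suffices to work at fixed $h$ below.

**Hoeffding decomposition.** For bounded deterministic $\phi$ and $\psi$,

$$(B_{n,h}-B_h)(\phi,\psi)=(P_n-P)(\phi\,\mathcal K_h\psi+\psi\,\mathcal K_h\phi)+U_{n,h}(\phi,\psi),\tag{9}$$

where $U_{n,h}$ is a degenerate U-statistic. By (8),

$$\begin{aligned}\mathbb E[U_{n,h}(\phi,\psi)^2]^{1/2}&\le Cn^{-1}h^{-d/2}\|\phi\|_2\|\psi\|_\infty,\\ [(B_{n,h}-B_h)(\phi,\psi)]_a&\le Cs_n(a)\|\phi\|_2\|\psi\|_\infty.\end{aligned}\tag{10}$$

Define $\ell^0=gg_1$, $\ell^1=b^{-1/2}(\bar g\bar g_1-gg_1)$, $L_n^i=(P_n-P)\ell^i$, and

$$U_n^0(h)=U_{n,h}(g,g),\qquad U_n^1(h)=b^{-1/2}U_{n,h}(\bar g-g,\bar g+g).$$

By (5) and (10), for $i=0,1$,

$$\mathbb E|L_n^i|\le Cn^{-1/2},\qquad[U_n^i]_a\le Cn^{-1}a^{-d/2}.\tag{11}$$

**Proposition A.1.** *Under (A1)–(A3),*

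$$E_n(h)=2L_n^0+U_n^0(h)+\rho^0(h),$$

$$D_n(h)-E_n(h)=\delta_n+\sqrt b\,\big(2L_n^1+U_n^1(h)\big)+\rho^1(h),$$

*where, for $a\le\bar h$, $[\rho^0]_a\le C(a^\alpha+\sqrt{a/n})$ and $[\rho^1]_a\le CR_n(a)$, with*

$$R_n(a)=a^\alpha+(a/b)^m+\sqrt{a/n}+\sqrt\lambda\,s_n(a)+\lambda\big(\sqrt b+\lambda^{1/4}\big).$$

*Proof.* For $\phi\in\{g,\bar g\}$, (8) gives $[(P_n-P)(\phi(\mathcal K_h\phi-\phi_1))]_a\le C\sqrt{a/n}$. With (7) and (9), this proves the expansion of $E_n$. It also proves that

$$(B_{n,h}-B)(\bar g,\bar g)-E_n(h)=\sqrt b\,\big(2L_n^1+U_n^1(h)\big),$$

up to a remainder of the required size. Now

$$D_n(h)=(B_{n,h}-B)(\bar g,\bar g)+2(B_{n,h}-B)(\xi,\bar g)+(B_{n,h}-B)(\xi,\xi),$$

and we treat the last two terms in turn.

**(1) The cross term.** We have

$$B_{n,h}(\xi,\bar g)=\frac1{n^2(n-1)}\sum_{j\ne j'}\sum_lH(V_j,V_{j'},V_l),\qquad H(v,v',u)=k_h(x,x')\zeta(u,v)\bar g(v').$$

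- The terms with $l=j$ sum to $(2\pi)^{-p/2}\lambda B_{n,h}(g,\bar g)-n^{-1}B_{n,h}(\bar g,\bar g)$. By (5), (8) and (10), $[B_{n,h}(g,\bar g)-T]_a\le C(s_n(a)+\sqrt b)$. Also $[B_{n,h}(\bar g,\bar g)]_a\le C$ and $n^{-1}\le\lambda b$. So these terms equal $\delta_n/2$, up to a remainder of order $\lambda(s_n(a)+\sqrt b)$.

- The terms with $l=j'$ have a sum whose expected modulus is at most
$$\frac Cn\,\mathbb E\Big[|k_h(X_1,X_2)|\big(1+\tilde K_b(V_1-V_2)\big)\Big]\le\frac C{nb^d}\le C\lambda b.$$
Here we integrated over $W_2$ first, and used $d<p$.

- The terms with three distinct indices form $(n-2)/n$ times a U-statistic with kernel $H$. Since $H$ is centred in its third argument, its only nonzero Hoeffding components are those indexed by $\{3\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$. The first contributes $B_h(\xi,\bar g)$. By (6) and (8), the next two have squared norms at most $Cb^{-p}$, and the last has squared norm at most $Cb^{-p}h^{-d}$. Their total contribution has second moment at most
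$$C\big(n^{-2}b^{-p}+n^{-3}b^{-p}h^{-d}\big)\le C\lambda s_n(h)^2.$$
Replacing the factor $(n-2)/n$ by $1$ costs at most $C/n$.

It remains to compare $B_h(\xi,\bar g)$ with $B(\xi,\bar g)$. Let $\psi=\mathcal K_h\bar g-\bar g_1$, regarded as a function on $[0,1]^p$ and extended by zero. Then

$$(B_h-B)(\xi,\bar g)=(P_n-P)\big(g\cdot(\tilde K_b*\psi)\big),$$

which has variance at most $C\|\psi\|_2^2/n\le Ch/n$. Altogether,

$$[2(B_{n,h}-B)(\xi,\bar g)-\delta_n]_a\le CR_n(a).$$

**(2) The quadratic term.** Let $\Sigma(v,v')=\mathbb E[\zeta(V,v)\zeta(V,v')]$. Then $|\Sigma(v,v')|\le C(1+\tilde K_{\sqrt2b}(v-v'))$, so

$$\frac1n\int|\Sigma(v,(x',w'))|\,dw'\le\frac C{nb^d}\le C\lambda b.\tag{12}$$

In particular $\mathbb E B(\xi,\xi)\le C\lambda b$.

Expand $B_{n,h}(\xi,\xi)^2$ as a sum over $j_1\ne j_2$ and $j_3\ne j_4$. Fix such a quadruple, let $J=\{j_1,\dots,j_4\}$, and condition on $(V_j)_{j\in J}$. Put $\xi^\circ=n^{-1}\sum_{l\notin J}\zeta(V_l,\cdot)$. By (6), $\|\xi-\xi^\circ\|_\infty\le C\lambda$ and $\mathbb E\xi^\circ(v)^4\le C\lambda^2$. Hölder's inequality shows that the conditional expectation of $\prod_i\xi(V_{j_i})$ is $O(\lambda^2)$, and that it differs from that of $\prod_i\xi^\circ(V_{j_i})$ by $O(\lambda^{5/2})$.

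By (8), the quadruples with $|J|=3$ and $|J|=2$ therefore contribute at most $C\lambda^2(n^{-1}+n^{-2}h^{-d})$. For $|J|=4$, independence and (6) give

$$\Big|\mathbb E\prod_{i=1}^4\xi^\circ(v_i)\Big|\le C\lambda^3+\frac1{n^2}\sum|\Sigma(v_{i_1},v_{i_2})\Sigma(v_{i_3},v_{i_4})|,$$

where the sum is over the three pairings of $\{1,2,3,4\}$. The weight $k_h(x_1,x_2)k_h(x_3,x_4)$ does not depend on the $w_i$. Integrating first over these variables with (12), and then over the $x_i$ with (8), we obtain

$$\mathbb E\,B_{n,h}(\xi,\xi)^2\le C\lambda^2\big(s_n(h)^2+\lambda^{1/2}+b^2\big).$$

Hence $[(B_{n,h}-B)(\xi,\xi)]_a\le CR_n(a)$. ∎

### A.2 Gaussian limits

The next lemma follows the martingale method of Hall [11]. We include a proof because we need bandwidths for which $nh^d$ does not tend to infinity.

**Lemma A.2.** *Let $\ell=\ell_n$ be centred, and let $H=H_n$ be a symmetric kernel with $\mathbb EH(v,V)=0$ for all $v$. Suppose that*

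$$\|\ell\|_\infty^2+\|H\|_\infty+\sup_v\mathbb EH(v,V)^2=o(n),\qquad\|H\|_{\rm op}\to0,\qquad\mathbb E\ell^2+2\mathbb EH^2\to\sigma^2<\infty,$$

*where $\|H\|_{\rm op}$ is the norm of $H$ as an integral operator on $\mathbb L^2(P)$. Then*

$$\frac1{\sqrt n}\sum_j\ell(V_j)+\frac2n\sum_{i<j}H(V_i,V_j)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma^2).$$

*Proof.* The statistic is the sum of the martingale differences

$$M_j=n^{-1/2}\ell(V_j)+2n^{-1}\sum_{i<j}H(V_i,V_j).$$

Let $\Gamma(v,v')=\mathbb E[H(v,V)H(v',V)]$. The assumptions give $\mathbb E\Gamma(V,V)^2=o(n)$, and so

$$\sum_j\mathbb EM_j^4\le C\big(n^{-1}\mathbb E\ell^4+n^{-2}\mathbb EH^4+n^{-1}\mathbb E\Gamma(V,V)^2\big)\to0.$$

The sum of the conditional variances is

$$\mathbb E\ell^2+\frac4{n^{3/2}}\sum_i(n-i)(H\ell)(V_i)+\frac4{n^2}\sum_i(n-i)\Gamma(V_i,V_i)+\frac8{n^2}\sum_{i<i'}(n-i')\Gamma(V_i,V_{i'}).$$

Its mean tends to $\sigma^2$. The three random terms have variances at most $C\|H\|_{\rm op}^2\mathbb E\ell^2$, $Cn^{-1}\mathbb E\Gamma(V,V)^2$ and $C\|H\|_{\rm op}^2\mathbb EH^2$, which tend to zero. The martingale central limit theorem, in Lyapunov's form [12, Corollary 3.1], concludes the proof. ∎

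**Lemma A.3.** *Let $a=a_n\to0$ with $n^2a^d\to\infty$. For locally uniform convergence in $t>0$,*

$$\big(\sqrt nL_n^0,\ na^{d/2}U_n^0(at)\big)\xrightarrow{\ \mathcal D\ }\big(\tau Z,\ \kappa\,\mathbb G(t)\big).$$

*This remains true if $\ell^0$ is replaced by any fixed bounded function and $\tau^2$ by its variance. If moreover $a=o(b)$ and $n^2a^db\to\infty$, then, jointly,*

$$\big(\sqrt nL_n^1,\ na^{d/2}U_n^1(at)\big)\xrightarrow{\ \mathcal D\ }\big(\tau_\partial Z',\ \kappa_\partial\mathbb G'(t)\big),$$

*where $(Z',\mathbb G')$ is an independent copy of $(Z,\mathbb G)$.*

*Proof.* Below $i,i'\in\{0,1\}$; for the first assertion only $i=i'=0$ is needed. By (10) applied to $K^\sharp$, the derivatives in $t$ of the processes have bounded second moments on compact sets. This gives tightness.

Put $q^0=g\otimes g$ and $q^1=b^{-1/2}(\bar g\otimes\bar g-g\otimes g)$. The kernel of $a^{d/2}U_n^i(at)$ is the degenerate projection $H_t^i$ of $a^{d/2}k_{at}q^i$. The functions $\ell^i$ and $q^i$ are bounded by $Cb^{-i/2}$. Hence (8) and Schur's test give

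$$\|H_t^i\|_\infty\le Ca^{-d/2}b^{-i/2},\qquad\sup_v\mathbb EH_t^i(v,V)^2\le Cb^{-i},\qquad\|H_t^i\|_{\rm op}\le Ca^{d/2}b^{-i/2}.$$

So Lemma A.2 applies to all linear combinations, and it remains to compute the limiting covariances.

Let $q^i_\Delta(x,w,w')=q^i((x,w),(x,w'))$. We claim that

$$2\,\mathbb E[H_s^iH_t^{i'}]=\Big(\int K_sK_t\Big)\int q_\Delta^iq_\Delta^{i'}+o(1).\tag{13}$$

Removing the projection changes the left side by $O(a^db^{-(i+i')/2})=o(1)$. Substitute $x'=x+ay$, where $y$ stays bounded. Outside a set of points $x$ of measure $O(a)$, whose contribution is $O(ab^{-(i+i')/2})=o(1)$, we have

$$a^dk_{at}(x,x+ay)=\tfrac12\big(K_t(A_xy)+K_t(-A_xy)\big).$$

By (5), replacing $x+ay$ with $x$ changes $q^i$ by $O(\sqrt{a/b^i})=o(1)$ in $\mathbb L^2(dx\,dw\,dw')$, while $\|q^i_\Delta\|_2\le C$. Finally, $K_s$ and $K_t(-\cdot)$ have essentially disjoint supports. The integral over $y$ is therefore $\frac12\int K_sK_t$, which proves (13).

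Clearly $\operatorname{Var}\ell^0(V)=\tau^2$ and $\int(q_\Delta^0)^2=\kappa^2$. For $i=1$, set $\chi(s)=\Phi(s/b)-\Phi((s-1)/b)$. Since $g$ is $\gamma$-Hölder and $\int_0^1(1-\chi)=O(b)$, we have, uniformly on the cube,

$$\bar g(v)=g(v)\prod_{k\le p}\chi(v_k)+O(b^\gamma),\qquad\bar g_1(x)=g_1(x)\prod_{k\le d}\chi(x_k)+O(b^\gamma).\tag{14}$$

It follows that $\|\ell^1\|_1+\|q^1_\Delta\|_1=O(b^{\gamma-1/2})\to0$. So $P\ell^1\to0$, and the covariances between $i=0$ and $i=1$ vanish in the limit.

By (14), up to a uniform $o(1)$, each of $\ell^1$ and $q^1_\Delta$ has the form

$$b^{-1/2}F(z)\Big(\prod_k\chi(z_k)^{e_k}-1\Big).$$

Here $F$ is $\ell^0$ or $q^0_\Delta$, and $e_k$ equals $2$ for the coordinates of $x$ and $1$ for the others. In the integral of the square, the points within $b\log(1/b)$ of two faces contribute $O(b\log^2b)$. The points farther than this from every face contribute $o(1)$. Near a single face, rescale the normal coordinate by $b$ and use the continuity of $F$. The integral thus tends to $I(F^2)$, which is $\tau_\partial^2$ or $\kappa_\partial^2$. ∎

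### A.3 Proof of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Cover $[t_0h_n^\circ,\bar h]$ by $O(\log n)$ intervals $[a/2,a]$ with $a=2^{-k}\bar h$. On each of them $s_n(a)\le Cr_n$, and we also have $\lambda\le Cr_n$. By (A3), there is $\epsilon>0$ such that

$$\sqrt b\,s_n(a)+R_n(a)\le Cn^{-\epsilon}r_n.$$

Summing the bounds of Proposition A.1 and (11) over the intervals proves (2). The second assertion follows from the triangle inequality. ∎

*Proof of Theorem 3.2.* **(1) Paths of the limit.** For every $a>0$, the process $a^{d/2}\mathbb G(a\,\cdot)$ has the law of $\mathbb G$. Hence $[\mathbb G]_a=Ca^{-d/2}$. Summing over $a=2^k$ shows that $\mathbb G(t)\to0$ almost surely as $t\to\infty$.

The Gaussian sequence $e^{-kd/2}\mathbb G(e^{-k})$ is stationary, and its covariance at lag $k$ is $O(e^{-kd/2})$. It is therefore ergodic, so it exceeds $1$ and falls below $-1$ infinitely often. Consequently $\mathbb G$ is unbounded above and below near $0$.

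Put $F=\Xi+\kappa\mathbb G$ and $F(\infty)=\Xi$. Since $\Xi\ne0$ almost surely, $F$ has a last zero $t^\star\in(0,\infty)$.

We now use Ylvisaker's theorem [19]: the maximum on a compact interval of a continuous Gaussian process with everywhere positive variance has no atom. Applied to $F$ and $-F$ on all intervals with rational endpoints, it shows that almost surely no zero of $F$ is a local extremum. Thus $F$ takes both signs in every neighbourhood of $t^\star$.

**(2) Part I.** Let $F_n(t)=r_n^{-1}D_n(\min(th_n^\circ,\bar h))$ for $t\in(0,\infty]$. Note that $h_n^\circ=o(\bar h)$ and $n^2(h_n^\circ)^d=r_n^{-2}\to\infty$. The covering argument above gives

$$\sup_{t_0h_n^\circ\le h\le\bar h}\big|D_n(h)-\delta_n-2L_n^0-U_n^0(h)\big|=o_{\mathbb P}(r_n).$$

Summing (11) over dyadic intervals gives

$$\mathbb E\sup_{t_1h_n^\circ\le h\le\bar h}|U_n^0(h)|\le Ct_1^{-d/2}r_n.$$

Together with Lemma A.3, these bounds show that $F_n$ converges in distribution to $F$, for the topology of uniform convergence on every $[t_0,\infty]$.

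By Skorokhod's representation we may assume that this convergence is almost sure. Fix $0<\epsilon<t^\star$. The function $|F|$ is bounded away from zero on $[t^\star+\epsilon,\infty]$, and $F$ takes both signs on $(t^\star-\epsilon,t^\star+\epsilon)$. For large $n$, the continuous function $F_n$ thus has a zero in the latter interval and none beyond it. This proves Part I.

**(3) Part II.** Let $a=n^{-\nu}$ and $u_n=n^{-1}a^{-d/2}$. The conditions on $\nu$ mean that $r_n=o(u_n)$ and $u_n\to0$. Proposition A.1 and Lemma A.3 give $D_n(at)/u_n\to\kappa\mathbb G(t)$ in distribution, locally uniformly on $(0,1]$. Almost surely $\mathbb G(1)\ne0$, and $\mathbb G$ has a last zero in $(0,1)$, which is not a local extremum. We conclude as in (2) above. Finitely many distinct values of $\nu$ yield distinct zeros with probability tending to one, which proves the last assertion. ∎

*Proof of Corollary 3.3.* By Theorem 3.2, the event $\{D_n(h^\star)=0,\ h^\star\ge t_0h_n^\circ\}$ has limiting lower probability arbitrarily close to one when $t_0$ is small. So (2) implies (3). It remains to note that $\sqrt n\,\delta_n=2(2\pi)^{-p/2}c^{-p}Tn^{p\theta-1/2}$. ∎

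### A.4 Proof of the remaining results

*Proof of Theorem 4.1.* Take $a=h_n^\circ\sim n^{-1/d}$ for Part I and $a=n^{-\nu}$ for Part II. Put $u_n=n^{-1}a^{-d/2}$. In both cases $a=o(b)$ and $n^2a^db\to\infty$.

Condition (4) gives $\lambda=o(\sqrt{b/n})$, $\lambda=o(b)$ and $a^\alpha+(a/b)^m=o(\sqrt{b/n})$. Hence $\delta_n+R_n(at)=o(\sqrt b\,u_n)$ for every fixed $t$. By Proposition A.1 and Lemma A.3, locally uniformly,

$$\frac{D_n(at)-E_n(at)}{\sqrt b\,u_n}\xrightarrow{\ \mathcal D\ }2\eta\,\tau_\partial Z'+\kappa_\partial\mathbb G'(t),$$

where $\eta=1$ in Part I and $\eta=0$ in Part II. This convergence is joint with that of $D_n(at)/u_n$, and the two limits are independent.

Let $\hat h$ stand for $h^\star$ or $h_\nu$. By the proof of Theorem 3.2, $\hat h/a$ converges, jointly with these processes, to a function $\hat t$ of $(Z,\mathbb G)$. Since $D_n(\hat h)=0$ with probability tending to one,

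$$\Big(\frac{\hat h}a,\ \frac{E_n(\hat h)}{\sqrt b\,u_n}\Big)\xrightarrow{\ \mathcal D\ }\Big(\hat t,\ -2\eta\,\tau_\partial Z'-\kappa_\partial\mathbb G'(\hat t)\Big).$$

Given $\hat t$, the second coordinate is centred normal with variance $4\eta\tau_\partial^2+\kappa_\partial^2\|K\|_2^2\,\hat t^{-d}>0$. This variance is also the joint limit of $\sigma_n^2(\hat h)/(bu_n^2)$, and both parts follow. ∎

*Proof of Theorem 5.1.* For any $\phi$ for which the ratios are defined,

$$\big(P_n\phi^2-(P_n\phi)^2\big)\big(S_{n,h}(\phi)-S(\phi)\big)=T_{n,h}(\phi)-T(\phi)-Q_n(\phi),\tag{15}$$

where

$$Q_n(\phi)=(1-S(\phi))(P_n\phi+P\phi)(P_n-P)\phi+S(\phi)(P_n-P)\phi^2.$$

Put $e_n=\sqrt{b/n}+\lambda=o(n^{-1/2})$. We first show that

$$(P_n-P)(\tilde g^k-g^k)=O_{\mathbb P}(e_n),\qquad k=1,2.\tag{16}$$

By (5), $(P_n-P)(\bar g^k-g^k)=O_{\mathbb P}(\sqrt{b/n})$. By (6), $\mathbb E(P_n+P)\xi^2\le C\lambda$. For $\psi\in\{1,\bar g\}$, write

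$$(P_n-P)(\psi\xi)=\frac1{n^2}\sum_{l,j}\Lambda(V_l,V_j),\qquad\Lambda(u,v)=\psi(v)\zeta(u,v)-P\big(\psi\zeta(u,\cdot)\big).$$

The kernel $\Lambda$ is centred in each argument, and both $\|\Lambda\|_\infty$ and $\mathbb E\Lambda(V_1,V_2)^2$ are $O(b^{-p})$. The diagonal terms sum to $O(\lambda)$, and the others to $O_{\mathbb P}(n^{-1}b^{-p/2})=O_{\mathbb P}(\lambda)$. This proves (16).

Next, $\|\tilde g-g\|_2=O_{\mathbb P}(\sqrt b+\sqrt\lambda)$, the functional $S$ is Lipschitz near $g$ in $\mathbb L^2$, and $\sqrt{\lambda/n}\le\lambda$. With (16), this gives $Q_n(\tilde g)-Q_n(g)=O_{\mathbb P}(e_n)$. It also shows that the empirical variance of $\tilde g$ converges to $\operatorname{Var}(Y)>0$.

By (15), $h^S$ is the largest minimiser of $|D_n-Q_n(\tilde g)|$. Uniformly on $[t_0n^{-1/d},\bar h]$,

$$D_n(h)-Q_n(\tilde g)=(P_n-P)\ell_S+U_n^0(h)+o_{\mathbb P}(n^{-1/2}).$$

The proof of Theorem 3.2 applies with $\Xi\sim\mathcal N(0,\operatorname{Var}\ell_S(V))$. Thus $h^S$ is a zero with probability tending to one, and $n^{1/d}h^S$ has a limit law on $(0,\infty)$. At this zero,

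$$E_n(h^S)-Q_n(g)=-(D_n-E_n)(h^S)+Q_n(\tilde g)-Q_n(g).$$

Proposition A.1, applied on finitely many dyadic intervals around $n^{-1/d}$, shows that the right side is $O_{\mathbb P}(e_n+n^{-\alpha/d}+(n^{1/d}b)^{-m})$. This is $o_{\mathbb P}(n^{-1/2})$ by (A3). We conclude with (15) for $\phi=g$. ∎

*Proof of Proposition 6.1.* Condition on $\tilde g$. The first bound in (7) holds for $\tilde g$ as well as for $g$, and

$$D_n(h)-E_n(h)=(B_{n,h}-B_h)(\tilde g-g,\tilde g+g)+O(h^\alpha).$$

By (10), conditionally on $\tilde g$,

$$[D_n-E_n]_a\le C\big(\|\tilde g-g\|_2\,s_n(a)+a^\alpha\big).\tag{17}$$

Since $\varepsilon_n\log n\to0$, summing over dyadic intervals gives (2) with $\delta_n=0$ and $r_n=n^{-1/2}$. The expansion of $E_n$ and the first part of Lemma A.3 do not involve the pilot, so the proof of Theorem 3.2, Part I, is unchanged. Hence $D_n(h^\star)=0$ with probability tending to one, and $n^{1/d}h^\star$ has a limit law on $(0,\infty)$. Applying (17) with $a\asymp n^{-1/d}$ completes the proof. ∎
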